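# When Does CVaR Based Policy Learning Need an Outcome Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk sensitive offline policy learning puts weight $\lambda$ on the average policy effect and weight $1-\lambda$ on the level-$\alpha$ conditional value at risk (CVaR) of the covariate-conditional average policy effect. Its known $n^{-1/2}$ regret guarantee assumes a uniformly accurate outcome regression and a regular quantile. We ask what survives when nothing is assumed about the regression.

For every $\lambda>0$, the guarantee survives: it suffices to add one fitted policy to the class and maximize average welfare. This learner also approaches the unrestricted optimum with approximation factor $\rho=1+(1-\lambda)/(\lambda\alpha)$. That factor is a sharp threshold, since any smaller one forces the nonparametric regression exponent. For $\lambda=0$, we classify all policy classes. The optimal rate is exponential, nearly exponential, or arbitrarily slow, and no class has optimal rate $n^{-1/2}$. On uncountable covariate spaces, the dividing condition is strictly stronger than the Littlestone condition of universal learning theory.

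## 1 Introduction

A treatment rule can raise average welfare while serving part of the population badly. To account for this, Anonymous (n.d.) proposes to maximize a weighted sum of the average policy effect (APE) and the CVaR of the covariate-conditional average policy effect (CAPE). Theorem 4.3 of that paper gives regret $O(\kappa(\Pi)n^{-1/2})$, where $\kappa(\Pi)$ is the Hamming entropy integral of the policy class. The bound applies once $n$ exceeds a threshold that depends on the environment.

This matches the rate for the APE alone, but the assumptions differ. In a randomized trial, the APE can be optimized with no knowledge of the outcome regression. The CVaR guarantee needs that regression to be estimated at rate $o_p(n^{-1/4})$ in supremum norm. It also needs the CAPE to have a regular density at its quantile. Neither condition can be certified from data.

We therefore ask: *which regret rates can one learner attain in every environment?* For a class such as linear rules, with known propensities, the answer is as follows.

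| | $\lambda=0$ | $0<\lambda<1$ | $\lambda=1$ (known) |
|---|---|---|---|
| Output must lie in $\Pi$ | arbitrarily slow | arbitrarily slow | $O(n^{-1/2})$ |
| Output is unrestricted | arbitrarily slow | $O(n^{-1/2})$ | $O(n^{-1/2})$ |

The welfare weight was introduced to make the objective less conservative. It also decides whether a rate exists.

### 1.1 Our Contributions

**Positive welfare weight.** One learner, using neither $\lambda$ nor $\alpha$, attains the $n^{-1/2}$ guarantee for all $\lambda>0$ without the two conditions above (Theorem 3.1). It may leave the policy class, and this freedom is necessary (Theorem 3.5).

**The optimal approximation factor.** We find the smallest factor in an oracle inequality that permits a uniform $n^{-1/2}$ remainder. Below it, the minimax remainder over $s$-Hölder regressions jumps to $n^{-s/(2s+d)+o(1)}$, even for two policies (Theorem 3.3).

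**Pure CVaR.** We determine the optimal rate for every policy class (Theorem 4.2). The answer changes when the covariate space is enlarged by a continuum on which all policies agree.

### 1.2 Related Works

**Risk sensitive policy learning.** Kitagawa & Tetenov (2018), Athey & Wager (2021) and Zhou et al. (2023) treat the APE. Qi et al. (2023), Fan et al. (2025) and Wan et al. (2026) treat risk functionals of the realized outcome, whose law can be estimated by propensity weighting. The CVaR of a conditional mean is studied by Kallus (2023), Duchi et al. (2023), Burgh & Melo (2026) and Anonymous (n.d.). Their rates rely on knowledge, structure or accurate estimation of that mean.

**Universal rates.** Bousquet et al. (2021) classify distribution-dependent rates in realizable classification. Hanneke & Moran (2026) treat the agnostic case, where the optimal rate is $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ or arbitrarily slow. We borrow their framework and the idea of pairing a class-specific learner with a universally consistent one. Their objective is linear in the data distribution. For pure CVaR, the third rate disappears and the boundary of the second moves.

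**Proof techniques.** Hiding variation in cells too small to be sampled twice is classical (Devroye, 1982; Robins & Ritov, 1997). Antos et al. (1999) rule out rates for estimating the Bayes error. Such estimation bounds do not imply regret bounds, as Theorem 3.1 illustrates. We also use moment matching (Lepski et al., 1999; Cai & Low, 2011), Baire category (cf. Dembo & Peres, 1994) and identification by enumeration (Gold, 1967). Optimal approximation factors for density estimation are studied by Bousquet et al. (2019).

## 2 Preliminaries

The action set is $\mathcal A=\{1,\dots,M\}$ with $M\ge2$, and $\mathcal X\subset\mathbb R^d$ is compact. An *environment* $P$ is a law of $(X,Y(1),\dots,Y(M))$. We observe $n$ independent copies of $(X,A,Y)$, where $A\sim\pi_0(\cdot\mid X)$. The following holds throughout.

**Assumption 2.1.** We have $Y=Y(A)$ and $Y(a)\in[0,1]$. The potential rewards are independent of $A$ given $X$, and $\pi_0(a\mid x)\ge\varepsilon>0$.

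A policy is a Borel map $\mathcal X\to\mathcal A$, and $\Pi$ is a nonempty class of policies. A *learner* maps the data, and possibly an independent seed, to a policy $\hat\pi_n$. In each environment it must agree almost surely with a jointly measurable rule. It is *proper* if $\hat\pi_n\in\Pi$.

### 2.1 Policy Value and Regret

Let $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$ and $\mu_\pi(x)=\mu_{\pi(x)}(x)$. Write $t^-=\min(t,0)$ and $t^+=\max(t,0)$. For $\alpha\in(0,1)$ and $\lambda\in[0,1]$, define

$$\mathcal Q(\pi)=\mathbb E\mu_\pi(X),\qquad \mathcal V(\pi)=\max_{\beta\in[0,1]}\Big\{\beta+\frac1\alpha\mathbb E(\mu_\pi(X)-\beta)^-\Big\},\qquad \mathcal U=\lambda\mathcal Q+(1-\lambda)\mathcal V. \tag{1}$$

Any $\alpha$-quantile of $\mu_\pi(X)$ attains the maximum. The regret is $R(\pi)=\sup_{\pi'\in\Pi}\mathcal U(\pi')-\mathcal U(\pi)$. It can be negative outside $\Pi$, so our regret upper bounds concern $R^+$.

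The *first-best* policy $\pi^\star(x)\in\arg\max_a\mu_a(x)$ maximizes all three objectives. Define the *shortfalls*

$$G(\pi)=\mathcal U(\pi^\star)-\mathcal U(\pi),\qquad G(\Pi)=\inf_{\pi\in\Pi}G(\pi),$$

and let $G_1$ denote their versions for $\mathcal Q$. Thus $R(\pi)=G(\pi)-G(\Pi)$. By (1), CVaR is monotone and $1/\alpha$-Lipschitz in $L_1$. Hence

$$\lambda G_1(\pi)\le G(\pi)\le wG_1(\pi),\qquad w:=\lambda+\frac{1-\lambda}{\alpha}. \tag{2}$$

Put $\rho=w/\lambda$, with $\rho=\infty$ when $\lambda=0$. Finally, let $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(t^2,\Pi)}\,dt$, where $N_H$ is the largest covering number in normalized Hamming distance over finite samples.

## 3 Learning with a Positive Welfare Weight

Algorithm 1 estimates neither a quantile nor a CVaR.

> **Algorithm 1: Augmented welfare maximization**
>
> 1. On the first half of the data, compute the histogram regressions $\tilde\mu_a$ of Lemma A.1. Set $\hat g(x)\in\arg\max_a\tilde\mu_a(x)$.
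> 2. On the same half, fit any estimates $\hat\mu_a\in[0,1]$ and $\hat\pi_0\in[\varepsilon,1]$. Use $\hat\pi_0=\pi_0$ if it is known.
> 3. Let $\hat{\mathcal Q}(\pi)$ be the second-half average of
> $$\hat\mu_\pi(X)+\frac{\mathbf 1\{A=\pi(X)\}}{\hat\pi_0(A\mid X)}\big(Y-\hat\mu_\pi(X)\big).$$
> 4. Output a maximizer of $\hat{\mathcal Q}$ over $\Pi\cup\{\hat g\}$.

Write

$$b_n=\frac1\varepsilon\sum_a\|\hat\pi_0(a\mid\cdot)-\pi_0(a\mid\cdot)\|_{L_2(P_X)}\|\hat\mu_a-\mu_a\|_{L_2(P_X)}.$$

This term is zero when the propensities are known.

**Theorem 3.1.** *Let $\kappa(\Pi)<\infty$, with $\Pi$ countable or pointwise separable. For a universal constant $C$, set*

$$e_n=\frac{C(1+\kappa(\Pi))}{\varepsilon\sqrt n}+2\,\mathbb Eb_n.$$

*For every environment, every $\lambda>0$ and every $\alpha$, Algorithm 1 satisfies*

$$\mathbb EG(\hat\pi_n)\le\rho\,G(\Pi)+we_n, \tag{3}$$

$$\mathbb ER(\hat\pi_n)^+\le we_n+C'e^{-c'n}, \tag{4}$$

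*where $C',c'>0$ do not depend on $n$.*

The proof is in Appendix A.1 and separates two cases. If $G(\Pi)=0$, then (2) shows that the class also approaches the first-best APE, so maximizing the APE suffices. If $G(\Pi)>0$, any consistent estimate of $\pi^\star$ eventually beats the class. Under the usual condition $b_n=o_p(n^{-1/2})$, the same proof gives $R^+=O_p(n^{-1/2})$.

The reduction applies to arbitrary classes. Taking either weight below to be one shows that a positive welfare weight gives the same rates as risk neutral learning, up to sample splitting and a nearly exponential term.

**Proposition 3.2.** *Let $\pi_0$ be known, let $\lambda,\lambda'>0$, and let $0<\psi_n=o(n)$. Suppose a learner has $\mathbb ER^+=O(r_n)$ in every environment for parameters $(\lambda',\alpha')$. Then some learner has $\mathbb ER^+=O(r_{\lfloor n/2\rfloor}+e^{-\psi_n})$ in every environment for $(\lambda,\alpha)$.*

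### 3.1 The Optimal Approximation Factor

With known propensities, (3) is uniform over environments. One might expect a learner designed for CVaR to improve its factor $\rho$. Any such improvement has a large statistical cost.

Take $M=2$, $\pi_0=1/2$ and $X$ uniform on $[0,1]^d$. Let $\Pi$ consist of the two constant policies. Let $\mathcal P_s$ contain the environments in which each $\mu_a-1/2$ lies in the unit ball of the Hölder space $C^s$. For $\tau\ge0$, define

$$\mathfrak R_n(\tau)=\inf_{\hat\pi_n}\sup_{P\in\mathcal P_s}\big\{\mathbb EG(\hat\pi_n)-\tau G(\Pi)\big\},$$

where the infimum includes improper learners.

**Theorem 3.3.** *For every $s>0$, $\lambda\in[0,1)$ and $\alpha\in(0,1)$,*

$$\mathfrak R_n(\tau)\asymp n^{-1/2}\quad\text{if }\tau\ge\rho,\qquad\qquad \mathfrak R_n(\tau)=n^{-s/(2s+d)+o(1)}\quad\text{if }\tau<\rho.$$

The proof is in Appendix A.2. The case $\tau=1$ is ordinary regret, so the constants in (4) must depend on the environment.

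### 3.2 Learners Confined to the Policy Class

When $\Pi$ encodes a binding constraint, the output must belong to it. Inequality (3) still holds if $\hat g$ is omitted, but (4) has no proper counterpart.

**Definition 3.4.** A class is *flexible* if there is a set $S\subset\mathcal X$ with the following property. For every member $g$ and every finite $F\subset S$, another member agrees with $g$ on $F$ but not on all of $S$.

If $\mathcal X$ has nonempty interior, then threshold rules, linear rules and trees of fixed positive depth are flexible. Take $S$ to be a suitable open segment, and move a breakpoint or insert one near an endpoint.

**Theorem 3.5.** *Let $\Pi$ be flexible and $\pi_0$ known. Consider either a proper learner with $\lambda<1$, or any learner with $\lambda=0$. For every positive sequence $r_n\to0$, some environment has*

$$\mathbb ER(\hat\pi_n)>r_n\quad\text{for infinitely many }n.$$

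*If $\mathcal X$ is uncountable, the environment can be chosen so that every $\mu_\pi(X)$ has a constant density, at most $12$, near its $\alpha$-quantile.*

The proof is in Appendix A.3. Anonymous (n.d.) remarks, after Assumption 3.2, that known propensities remove the need for a regression rate. Theorem 3.5 shows that this fails for every proper learner, even under that paper's quantile assumption. It does not contradict the formal theorem there, which retains the supremum-norm condition.

## 4 Learning with the Pure CVaR Objective

At $\lambda=0$, a policy can attain the first-best value while making mistakes above the quantile. The reduction in Section 3 then fails.

Let $\bar\Pi$ be the closure of $\Pi$ in the compact product space $\mathcal A^{\mathcal X}$. A map belongs to $\bar\Pi$ exactly when, on each finite set, it agrees with some policy in $\Pi$.

**Definition 4.1.** The class $\Pi$ is *finitary* if each $g\in\bar\Pi$ has a finite set $F$ such that

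$$g'\in\bar\Pi,\quad g'=g\text{ on }F\quad\Longrightarrow\quad\{x:g'(x)\ne g(x)\}\text{ is finite}.$$

For uncountable $\mathcal X$, call $\Pi$ *small* if it is finitary. For countable $\mathcal X$, call it *small* if $\bar\Pi$ is countable.

### 4.1 Main Regret Analysis

**Theorem 4.2 (Trichotomy).** *Let $\lambda=0$ and let $\Pi$ be any policy class.*

1. *If $\Pi$ is finite, some learner has $\mathbb ER^+=O(e^{-cn})$ in every environment, with $c>0$ depending on the environment.*
2. *If $\Pi$ is infinite and small, then for every $0<\psi_n=o(n)$ some learner has $\mathbb ER^+=O(e^{-\psi_n})$ in every environment. No learner has exponentially small regret in every environment.*
3. *If $\Pi$ is not small, then for every learner and every positive $r_n\to0$, some environment has $\mathbb ER(\hat\pi_n)>r_n$ infinitely often.*

*The upper bounds need no knowledge of $\pi_0$. The lower bounds hold for every known $\pi_0$.*

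The proof is in Appendices A.4–A.6. Three consequences illustrate the criterion.

- The policies that depart from a default rule at no more than $k$ points form a finitary class.
- If distinct policies always differ at infinitely many points, the class is finitary only when it is finite (see Section 4.2). On an uncountable space, such a class has either an exponential rate or no rate.
- Let $\pi_k$ use action 2 on $\{1/j:j\ge k\}$ and action 1 elsewhere. The closure adds only the constant policy 1. This class has a nearly exponential rate on $\mathcal X=\{0\}\cup\{1/j:j\ge1\}$, but arbitrarily slow rates on $\mathcal X=[0,1]$.

For two actions and countable $\mathcal X$, smallness is equivalent to having no infinite Littlestone tree. Such a tree gives uncountably many limit policies, and an uncountable closure contains a perfect set, from which a tree can be built. The last example has no such tree. Thus the Littlestone condition is insufficient on uncountable spaces.

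The extra obstruction comes from the quantile. Suppose a policy has some mean rewards just below it. A learner with a guaranteed rate must eventually replace those actions, even at unseen points. Undetectable variation elsewhere in the population can then lower the quantile and make the original actions optimal again. The replacements, meanwhile, can conceal large losses. A continuum of covariates allows this to recur indefinitely.

### 4.2 Learning a Finitary Class

Call two maps equivalent if they differ at finitely many points. If $\Pi$ is finitary, each equivalence class in $\bar\Pi$ is open. By compactness there are finitely many classes $\mathcal C_1,\dots,\mathcal C_J$, and each is compact. Each contains a policy $\pi^i\in\Pi$.

For $B\subset\mathcal X$, let $q_a(B)=\mathbb P(X\in B,A=a)$ and $m_a(B)=\mathbb E[Y\mathbf 1\{X\in B,A=a\}]$. Hats denote empirical versions. Put $t_n=2/\sqrt n+\sqrt{\psi_n/n}$. For $g\in\mathcal C_i$, let $g^B$ equal $g$ on $B$ and $\pi^i$ elsewhere.

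> **Algorithm 2: Selection and pointwise improvement**
>
> 1. Fit $\tilde\mu$ on the first half. Let $\hat{\mathcal V}(\pi)$ be the empirical CVaR of $\tilde\mu_\pi(X)$ on the second half.
> 2. Let $H$ contain the covariate values observed at least twice. Choose $\hat\imath$ maximizing $\hat v_i=\max_{g\in\mathcal C_i}\hat{\mathcal V}(g^H)$.
> 3. Using all the data, form the intervals $(\hat m_a(x)\pm2t_n)/\hat q_a(x)$, with $[0,1]$ used when $\hat q_a(x)=0$.
> 4. At each $x$, switch from $\pi^{\hat\imath}(x)$ to the action with the largest lower endpoint if that endpoint exceeds the upper endpoint for $\pi^{\hat\imath}(x)$.

Almost surely, $H$ is a finite set of atoms of $P_X$. It therefore takes countably many values, and Step 2 needs no measurability condition on $\Pi$.

## References

Anonymous. Sample complexity of CVaR based risk sensitive policy learning. Manuscript under double-blind review, n.d.

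A. Antos, L. Devroye and L. Györfi. Lower bounds for Bayes error estimation. *IEEE TPAMI*, 1999.

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

J. Burgh and E. Melo. Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617, 2026.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 1994.

L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE TPAMI*, 1982.

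J. Duchi, T. Hashimoto and H. Namkoong. Distributionally robust losses for latent covariate mixtures. *Operations Research*, 2023.

Y. Fan, Y. Qi and G. Xu. Policy learning with α-expected welfare. Working paper, 2025.

E. M. Gold. Language identification in the limit. *Information and Control*, 1967.

L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

S. Hanneke and S. Moran. A theory of universal agnostic learning. Preprint, 2026.

N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 2023.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

Z. Qi, J.-S. Pang and Y. Liu. On robustness of individualized decision rules. *JASA*, 2023.

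C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

Y. Wan, Y. Li and X. Wu. Pessimistic offline policy learning under general risk functionals: A distributional approach. arXiv:2605.15620, 2026.

Z. Zhou, S. Athey and S. Wager. Offline multi-action policy learning: Generalization and optimization. *Operations Research*, 2023.

## A Deferred Proofs of the Main Results

We use three lemmas, proved in Appendix B. The first is a standard property of partitioning estimates (see Györfi et al., 2002).

**Lemma A.1.** *Partition $\mathcal X$ by $o(n)$ cubes whose side length tends to zero. On each cell $B$, put $\tilde\mu_a=\hat m_a(B)/\hat q_a(B)$, with $0/0=0$. For every environment and $\eta>0$,*

$$\mathbb P\Big(\sum_a\|\tilde\mu_a-\mu_a\|_{L_1(P_X)}>\eta\Big)=O(e^{-cn})$$

*for some $c>0$. The same bound holds for $\mathbb P(G_1(\hat g)>\eta)$.*

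All lower bounds use Bernoulli rewards and a fixed $\pi_0$. We identify such an environment with $(P_X,\mu)$.

**Lemma A.2 (Hidden variation).** *Fix $(P_X,\mu)$ and finitely many disjoint cells, each of mass at most $\xi$. Let $\mu^\omega$ be random, with $\mathbb E_\omega\mu^\omega=\mu$. Suppose it equals $\mu$ outside the cells and its restrictions to different cells are independent. Let $X_0$ be an independent test point.*

*Then the law of $(\text{data},X_0,\mu^\omega(X_0))$ changes by at most $n^2\xi$ in total variation if the data are drawn from $\mu$, independently of $\omega$, instead of from $\mu^\omega$.*

Using total variation norms, define

$$D(P,P')=\|P_X-P'_X\|+\sum_a\|\mu_aP_X-\mu'_aP'_X\|.$$

Writing (1) with respect to a common dominating measure gives

$$\sup_\pi|\mathcal U_P(\pi)-\mathcal U_{P'}(\pi)|\le D(P,P')/\alpha. \tag{5}$$

For a fixed learner, let $\bar R_n(P)=\mathbb E_PR_P(\hat\pi_n)$.

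**Lemma A.3.** *Each $\bar R_n$ is $D$-continuous on Bernoulli environments. Let $\mathcal E$ be a nonempty family of them. Suppose that, for every $N$, each neighborhood of each $P\in\mathcal E$ contains some $P'\in\mathcal E$ with $\bar R_n(P')>r_n$ for some $n\ge N$. Then some $P$ in the closure of $\mathcal E$ has $\bar R_n(P)>r_n$ infinitely often.*

### A.1 Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* Let $Z=\sup_{\Pi\cup\{\hat g\}}|\hat{\mathcal Q}-\mathcal Q|$ and condition on the first half. The score for action $a$ has conditional bias $(\pi_0/\hat\pi_0-1)(\mu_a-\hat\mu_a)$ given $X$. Thus every policy has bias at most $b_n$.

The scores are bounded by $2/\varepsilon$. Policies within Hamming distance $t^2$ have scores within $4t/\varepsilon$ in empirical $L_2$. Adding $\hat g$ increases covering numbers by at most one. Symmetrization and Dudley's entropy bound therefore give $2\,\mathbb EZ\le e_n$.

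By the choice of $\hat\pi_n$ and (2),

$$G(\hat\pi_n)\le w\min\{G_1(\Pi),G_1(\hat g)\}+2wZ.$$

Since $G(\Pi)\ge\lambda G_1(\Pi)$, this proves (3). It also gives $R(\hat\pi_n)\le2wZ$ whenever $G_1(\Pi)=0$ or $G_1(\hat g)\le G_1(\Pi)/\rho$. If $G_1(\Pi)>0$, the latter condition fails with exponentially small probability by Lemma A.1. As $R\le1$, (4) follows. ∎

*Proof of Proposition 3.2.* On the first half, compute $\hat g$ and the given learner's output $\hat\pi'$. On the second, estimate $\mathcal Q(\hat g)-\mathcal Q(\hat\pi')$ by inverse propensity weighting. Output $\hat g$ if the estimate exceeds $\eta_n=2\varepsilon^{-1}\sqrt{\psi_n/n}$, and output $\hat\pi'$ otherwise. By Hoeffding's inequality, with probability at least $1-2e^{-\psi_n}$,

$$G_1(\hat\pi_n)\le\min\{G_1(\hat\pi'),\,G_1(\hat g)+2\eta_n\}.$$

If $G_1(\Pi)=0$, then on this event (2) bounds the regret by $w/\lambda'$ times the $(\lambda',\alpha')$-regret of $\hat\pi'$. Otherwise it bounds the regret by $w(G_1(\hat g)+2\eta_n)-\lambda G_1(\Pi)$. For large $n$, this is negative except with exponentially small probability. ∎

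### A.2 Proof of Theorem 3.3

For $\tau\ge\rho$, the upper bound is (3). The lower bound is the usual two-point argument with $\mu_1=1/2$ and $\mu_2=1/2\pm1/(4\sqrt n)$. Both environments have $G(\Pi)=0$, and $G\ge\lambda G_1$.

For every $\tau$, the Hölder regressions can be estimated with expected $L_1$ error $O(n^{-s/(2s+d)})$ (Stone, 1982; Györfi et al., 2002). By (2), the plug-in policy has shortfall of that order. It remains to prove the lower bound for $\tau<\rho$.

**Step 1: priors.** Fix $K\ge1$, and let $L_0,\dots,L_K$ be the Lagrange polynomials for the nodes $0,\dots,K$. For small $z>0$, the signed measure

$$\sigma=\tfrac14(\delta_z+\delta_{-z})-\tfrac14\sum_{j=0}^K\big(L_j(z)+L_j(-z)\big)\delta_j$$

annihilates polynomials of degree at most $K$. For $j\ge1$, we have $L_j(0)=0$, so $|L_j(z)+L_j(-z)|\le A_Kz^2$ for some $A_K>0$.

Let $F$ put mass $A_Kz^2$ on each of $1,\dots,K$ and the rest on $0$. For small $z$, both $F$ and $F'=F+\sigma$ are probability measures. Their common mean is $O(z^2)$. Under $F'$, therefore,

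$$\mathbb E|\theta^-|=z/4,\qquad\mathbb E\theta^+=z/4+O(z^2).$$

Define priors on $\theta=(\theta_1,\theta_2)$ by

$$(\Lambda,\Lambda')=\begin{cases}(\delta_0\otimes F,\ \delta_0\otimes F'),&\lambda>0,\\ (F'\otimes F,\ F\otimes F'),&\lambda=0.\end{cases}$$

Their moments agree through total degree $K$.

Let $u(t)=\lambda t+(1-\lambda)t^-/\alpha$. Write $\ell_a$ and $\ell'_a$ for the means of $\max_bu(\theta_b)-u(\theta_a)$ under the two priors. For $\lambda>0$, we have $\ell'_2=wz/4$ and $\ell'_1=\lambda z/4+O(z^2)$. For $\lambda=0$, we have $\ell'_1=0<\ell'_2$. In both cases we can fix $z$ so that

$$\ell_2=0<\ell_1,\qquad\ell'_2>\tau\ell'_1. \tag{6}$$

**Step 2: environments.** Split a fixed cube of volume $\min(\alpha,1-\alpha)$ into cells of side $h$. Let $\varphi_j\in[0,1]$ be a rescaled copy of a fixed nonzero smooth bump, supported inside cell $j$. Set

$$\mu_a=\tfrac12+\gamma\sum_j\theta_{j,a}\varphi_j,\qquad\gamma=c_Kh^s,$$

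with the $\theta_j$ drawn independently from one of the priors. For small $c_K$, every realization belongs to $\mathcal P_s$.

For every policy, $1/2$ is an $\alpha$-quantile. Since $u$ is positively homogeneous,

$$G(\pi)=\gamma\sum_j\int\varphi_j(x)\Big[\max_bu(\theta_{j,b})-u(\theta_{j,\pi(x)})\Big]dx. \tag{7}$$

**Step 3: indistinguishability.** Condition on the covariates and actions. Relative to fair rewards, the likelihood in cell $j$ is

$$\prod_{i:X_i\text{ in cell }j}\big(1+2\gamma\theta_{j,A_i}\varphi_j(X_i)(2Y_i-1)\big).$$

Products of distinct signs $2Y_i-1$ are orthonormal. Consider two priors on $[-K,K]^2$ whose moments agree through degree $k$. If the cell has $n_j$ observations, the squared $L_2$ distance between their mixed likelihoods is at most

$$4\sum_{r>k}\binom{n_j}{r}(2K\gamma)^{2r}.$$

Its expectation is at most $4\sum_{r>k}\zeta^r/r!$, where $\zeta=4K^2\gamma^2nh^d$. For $\zeta\le1$, exchanging the priors in one cell thus changes the data law by $O(\zeta^{(k+1)/2})$ in total variation.

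Fix $\xi>0$ and take $h\asymp n^{-(1+\xi)/(2s+d)}$, so that $\zeta\asymp n^{-\xi}$. Choose $K$ with $\xi(K+1)/2>1+\xi$. There are $O(n^{1+\xi})$ cells, so the case $k=K$ shows that the two full mixtures are at distance $o(1)$. The case $k=0$ shows that conditioning on any one $\theta_j$ changes either mixture by $o(1)$, uniformly in $j$.

**Step 4: risk.** Let $\Phi=\sum_j\int\varphi_j$, a positive constant. Under the $\Lambda$-mixture, put

$$p=\Phi^{-1}\sum_j\int\varphi_j(x)\,\mathbb P(\hat\pi_n(x)=2)\,dx.$$

Under $\Lambda$, we have $G(\Pi)=0$. Under $\Lambda'$, its mean is at most $\gamma\Phi\ell'_1$. By (7) and Step 3, the larger Bayes risk is at least

$$\gamma\Phi\Big(\max\{(1-p)\ell_1,\ p\ell'_2-\tau\ell'_1\}-o(1)\Big).$$

By (6), the maximum is bounded away from zero on $p\in[0,1]$. Hence $\mathfrak R_n(\tau)\gtrsim n^{-(1+\xi)s/(2s+d)}$ for every $\xi>0$. ∎

### A.3 Proof of Theorem 3.5

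We prove a slightly more general statement. Let $\mathcal K\subset\bar\Pi$ be nonempty and flexible, with associated set $S$. We treat two cases:

- (a) $\lambda<1$, $\mathcal K=\Pi$, and the learner is proper;
- (b) $\lambda=0$, and the learner is arbitrary.

For $g\in\mathcal K$ and finite $F\subset S$, members of $\mathcal K$ that agree with $g$ on $F$ can differ from it at arbitrarily many points of $S$. Indeed, if such a member $g'$ differs from $g$ on a finite set $T\subset S$, apply flexibility to $g'$ and $F\cup T$ to gain another point.

**The family $\mathcal E$.** Fix a background of mass $m_0\in(\max(\alpha,1-\alpha),1)$ on which all actions have the same mean. For uncountable $\mathcal X$, use an atomless measure under which this mean is uniform on $[1/4,1/3]$. For countable $\mathcal X$, use one point of $S$ with mean $1/4$.

Put the remaining mass on finitely many other atoms in $S$, with means in $\{0,1/2,1\}$. In case (b), also require that some member of $\mathcal K$ selects no action of mean zero at these atoms.

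In such an environment, the maximum in (1) is attained in $[1/4,1/3]$. Policy values depend only on the actions at finitely many atoms. Thus $\mathcal U(g)$ is defined for $g\in\bar\Pi$ and equals the value of some policy in $\Pi$.

**A small perturbation.** Fix $P\in\mathcal E$ and a small $p>0$. Form $P'$ by moving mass $p$ proportionally from the non-background atoms to the uniform law on a new finite set $B$. All means on $B$ are $1/2$, so policy values do not depend on the choice of $B$.

In case (a), let $g_1$ maximize $\mathcal U_{P'}$ over $\Pi$. In case (b), let $g_1\in\mathcal K$ avoid the zero means. In both cases,

$$\mathcal U_{P'}(g_1)\ge\mathcal U_{P'}(\hat\pi_n)\quad\text{for every possible output}. \tag{8}$$

Given $n$, choose $g_2\in\mathcal K$ that agrees with $g_1$ on the atoms of $P$ and differs from it at $n^3$ points of $S$. Take these points as $B$, and let $X_0$ be uniform on $B$. For some $i\in\{1,2\}$, the event $\hat\pi_n(X_0)\ne g_i(X_0)$ has $P'$-probability at least $1/2$.

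Independently at each $x\in B$, keep the mean of $g_i(x)$ at $1/2$ and give all other actions a common fair value in $\{0,1\}$. Every realization $P^\omega$ belongs to $\mathcal E$ and is within distance $O(p)$ of $P$. The value of $g_i$ is unchanged. Hence (8) and (1) give

$$R_{P^\omega}(\hat\pi_n)\ge\mathcal U_{P'}(\hat\pi_n)-\mathcal U_{P^\omega}(\hat\pi_n)\ge p\,\mathbb E_{X_0}\Big[\frac{1-\lambda}{4\alpha}\mathbf 1\{\mu^\omega_{\hat\pi_n}(X_0)=0\}-\lambda\big(\mu^\omega_{\hat\pi_n}(X_0)-\tfrac12\big)\Big].$$

Apply Lemma A.2 with the points of $B$ as cells. When the data are independent of $\omega$, the indicator has mean at least $1/4$ and the last term has mean zero. Therefore

$$\mathbb E_\omega\bar R_n(P^\omega)\ge p\Big(\frac{1-\lambda}{16\alpha}-O(1/n)\Big)>r_n$$

for large $n$. Some realization satisfies the same strict inequality, and Lemma A.3 applies.

For uncountable $\mathcal X$, every environment in the closure of $\mathcal E$ retains the background and has means in $\{0,1/2,1\}$ on its atoms. Each $\mu_\pi(X)$ then has density $12m_0$ on $(1/4,1/3)$. This interval contains its $\alpha$-quantile because $1-m_0<\alpha<m_0$. ∎

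### A.4 Proof of Theorem 4.2: Arbitrarily Slow Rates

If $\mathcal X$ is countable and $\bar\Pi$ is uncountable, the Cantor–Bendixson theorem gives a nonempty perfect set $\mathcal K\subset\bar\Pi$. It is flexible with $S=\mathcal X$, so case (b) above applies.

Now let $\mathcal X$ be uncountable and $\Pi$ not finitary. Fix $g\in\bar\Pi$ for which no finite set satisfies Definition 4.1. Fix also an atomless probability measure $\nu$ on $\mathcal X$. Suppose, for a contradiction, that

$$\bar R_n(P)\le r_n\quad\text{eventually, in every Bernoulli environment}. \tag{9}$$

Let $\mathcal E$ contain the environments satisfying the following conditions for some $b\in(0,1/2)$.

- **(E1)** $P_X$ is a multiple of $\nu$ plus finitely many atoms of total mass less than $\alpha$.
- **(E2)** Off the atoms, all actions have the same mean, equal to $b$ or $1$. The set $L$ of non-atoms with mean $b$ has mass greater than $\alpha$.
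- **(E3)** At every atom, $\mu_{g(x)}(x)\ge b$.

The family is nonempty: take $P_X=\nu$ and all means equal to $1/4$.

Under (E1) and (E2), $b$ is an $\alpha$-quantile for every policy. If any member of $\bar\Pi$ satisfies (E3), then $\sup_\Pi\mathcal V=b$, and

$$R(\pi)=\frac1\alpha\sum_{x\text{ atom}}P_X(x)\,(b-\mu_\pi(x))^+. \tag{10}$$

This also holds with countably many atoms, by approximating that member on finite sets.

Fix $P\in\mathcal E$. Take $p>0$ small and put $b'=b-p>0$.

**Step 1: force the learner away from $g$.** Choose $g'\in\bar\Pi$ that agrees with $g$ on the atoms of $P$ and differs from it at infinitely many points. Choose $n_j\to\infty$ with $r_{n_j}\le2^{-j}/j$. Choose disjoint sets $B_j\subset\{g'\ne g\}$ with $|B_j|=jn_j^2$. Define

$$P'_X=(1-p)P_X+p\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(B_j).$$

At each new atom, give action $g'(x)$ mean $1/2$ and every other action mean $b'$. Leave all other means unchanged.

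For small $p$, formula (10) holds in $P'$ at level $b$, since $g'$ satisfies (E3). Let $X_0$ be uniform on $B_j$. By (9), for large $j$,

$$\frac{p^22^{-j}}{\alpha}\,\mathbb P_{P'}\big(\hat\pi_{n_j}(X_0)\ne g'(X_0)\big)\le r_{n_j}\le\frac{2^{-j}}j.$$

Consequently,

$$\mathbb P_{P'}\big(\hat\pi_{n_j}(X_0)=g'(X_0)\big)\longrightarrow1. \tag{11}$$

**Step 2: lower the quantile without detection.** Remove the new atoms from $L$. Partition the rest of $L$ into finitely many cells of $P'_X$-mass at most $1/(jn_j^2)$. Make the following changes independently.

- On each cell, replace the common mean $b$ by $1$ with probability $p/(1-b')$, and by $b'$ otherwise.
- At each $x\in B_j$, replace the mean of action $g'(x)$ by a fair value in $\{0,1\}$.

Both changes preserve expectations. Lemma A.2 and (11) show that, averaged over the resulting environments $P^\omega$,

$$\mathbb P\big(\mu^\omega_{\hat\pi_{n_j}}(X_0)=0\big)\ge\tfrac12-o(1).$$

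The mass of the cells raised to $1$ has mean at most $2p$ and variance at most $1/(jn_j^2)$. It is therefore at most $3p$ with probability tending to one. For large $j$, fix a realization in which this mass is at most $3p$ and the displayed probability is at least $1/3$.

**Step 3: return to $\mathcal E$.** For small $p$, this realization satisfies (E1) and (E2) at level $b'$, except that it has countably many atoms. The original map $g$ satisfies (E3) again: its mean is at least $b$ on old atoms and exactly $b'$ on new ones. By (10), for large $j$,

$$\bar R_{n_j}(P^\omega)\ge\frac{p2^{-j}b'}{3\alpha}>r_{n_j}.$$

Also $D(P^\omega,P)=O(p)$, uniformly in $j$.

Discard all blocks beyond a sufficiently large index and renormalize. The resulting environment belongs to $\mathcal E$ and remains within $O(p)$ of $P$. By continuity, it retains the strict regret inequality. Since $p$ can be arbitrarily small and $n_j$ arbitrarily large, Lemma A.3 contradicts (9). ∎

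### A.5 Proof of Theorem 4.2: Upper Bounds

Let $E_n$ be the event that

$$|\hat q_a(x)-q_a(x)|\le t_n\quad\text{and}\quad|\hat m_a(x)-m_a(x)|\le t_n\qquad\text{for all }a,x. \tag{12}$$

For each of these $2M$ processes, the variances at the atoms sum to at most $1/n$. Almost surely no non-atom is observed twice. Each supremum therefore has mean at most $2/\sqrt n$, and changing one observation changes it by at most $1/n$. McDiarmid's inequality gives

$$\mathbb P(E_n^c)\le2Me^{-2\psi_n}.$$

**Finitary classes.** Members of $\mathcal C_i$ differ at finitely many points. Thus, for $g,g'\in\mathcal C_i$,

$$|\mathcal V(g)-\mathcal V(g')|\le\frac1\alpha\sum_{x\text{ atom}}P_X(x)\mathbf 1\{g(x)\ne g'(x)\}.$$

So $\mathcal V$ is continuous on $\mathcal C_i$ and attains its maximum $v_i$ at some $g_i$.

We first check the selection step. Fix $\eta>0$ and a finite set $S$ of atoms such that the remaining atoms have mass at most $\eta$. The following hold except with exponentially small probability:

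- $S\subset H$, and $H$ contains only atoms;
- the other atoms have second-half empirical mass at most $2\eta$;
- the second-half average of $\sum_a|\tilde\mu_a-\mu_a|$ is at most $2\eta$;
- for each of the finitely many policies $g^S$, the second-half empirical distribution function of $\mu_{g^S}(X)$ has uniform error at most $\eta$.

These follow from Hoeffding's inequality, Lemma A.1 and the Dvoretzky–Kiefer–Wolfowitz inequality. Together they give $|\hat{\mathcal V}(g^H)-\mathcal V(g)|\le6\eta/\alpha$ for all $g\in\bar\Pi$. There are finitely many values $v_i$. Taking $\eta$ small therefore shows that $v_{\hat\imath}=\max_iv_i$ except with exponentially small probability.

For finite $\Pi$, the same argument applies to direct maximization of $\hat{\mathcal V}$ over $\Pi$. This proves part 1.

Next consider the improvement step. On $E_n$, the identity

$$\hat m_a-\hat q_a\mu_a=(\hat m_a-m_a)+(q_a-\hat q_a)\mu_a$$

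shows that the intervals in Algorithm 2 contain the true means. Hence no switch lowers a mean. At any fixed atom, overlap makes the interval widths tend to zero, uniformly on $E_n$. The algorithm therefore chooses a best action there for all large $n$.

Apply this to the finitely many atoms where some $g_i$ differs from $\pi^i$. For large $n$, on $E_n$,

$$\mu_{\hat\pi_n}\ge\mu_{g_{\hat\imath}}\qquad P_X\text{-almost everywhere}.$$

Thus $\mathbb P(R>0)\le2Me^{-2\psi_n}+O(e^{-cn})=O(e^{-\psi_n})$.

**Countable $\mathcal X$ and countable $\bar\Pi$.** Here $\mathcal V$ is continuous on the compact set $\bar\Pi$, so its maximum exists and equals $\sup_\Pi\mathcal V$. Enumerate $\bar\Pi$.

Call a pair consisting of an environment and a behavior policy *plausible* if its quantities $q_a,m_a$ satisfy (12). Output the first member of $\bar\Pi$ that is optimal within $\bar\Pi$ for some plausible pair. If no pair is plausible, output a fixed policy. Each existence condition defines an analytic set of samples, so this rule is measurable after completion.

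On $E_n$, the truth is plausible. The output therefore appears no later than the first truly optimal member.

On the same event, every plausible pair has its $q_a(x),m_a(x)$ within $2t_n$ of the true values. Its masses and means converge uniformly to the true ones on any finite set of atoms. Such sets carry mass arbitrarily close to one, so $D(P',P)\to0$ uniformly over plausible environments $P'$.

By (5), each of the finitely many members preceding the first true optimum is eventually suboptimal for every plausible pair. Hence $R=0$ on $E_n$ for large $n$. ∎

### A.6 Proof of Theorem 4.2: No Exponential Rate for Infinite Classes

An infinite $\Pi$ has an accumulation point $g\in\bar\Pi$. Starting from any $x_0$, choose $\pi_k\in\Pi$ and $x_k$ inductively so that $\pi_k$ agrees with $g$ on $x_0,\dots,x_{k-1}$ but not at $x_k$.

Give $x_0$ mass $1-\alpha$ and all means equal to $1$. Give $x_k$ mass $\alpha2^{-k}$ for $k\ge1$. For $f\in\{g,\pi_1,\pi_2,\dots\}$, let $P^f$ assign mean $2/3$ to action $f(x_k)$ at $x_k$, and mean $1/3$ to the other actions. Then

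$$R_{P^f}(\pi)=\tfrac13\sum_{k\ge1}2^{-k}\mathbf 1\{\pi(x_k)\ne f(x_k)\}.$$

Suppose the learner's expected regret tends to zero in every $P^{\pi_k}$. For fixed $k$ and large $n$, the event $T=\{\hat\pi_n(x_k)\ne g(x_k)\}$ has probability at least $1/2$ there. The one-observation Kullback–Leibler divergence of $P^{\pi_k}$ from $P^g$ is at most $2^{-k}$. Data processing gives

$$n2^{-k}\ge\tfrac12\log\frac1{\mathbb P_{P^g}(T)}-\log2.$$

Hence $\bar R_n(P^g)\ge2^{-k}\exp(-n2^{1-k})/12$ eventually. As this holds for every $k$, the regret in $P^g$ is not exponentially small. ∎

## B Proofs of Technical Lemmas

*Proof of Lemma A.1.* On each cell $B$ of positive mass, let $\bar\mu_a=m_a(B)/q_a(B)$. Cell averaging is a contraction on $L_1(q_a)$, and continuous functions are dense there. Hence $\|\bar\mu_a-\mu_a\|_{L_1(q_a)}\to0$. Moreover,

$$\|\tilde\mu_a-\bar\mu_a\|_{L_1(q_a)}\le\sum_B\big(|\hat q_a(B)-q_a(B)|+|\hat m_a(B)-m_a(B)|\big).$$

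With $K_n=o(n)$ cells, the right side has mean at most $2\sqrt{K_n/n}$ and bounded differences $4/n$. Apply McDiarmid's inequality and $P_X\le q_a/\varepsilon$. The last claim follows from $G_1(\hat g)\le\sum_a\|\tilde\mu_a-\mu_a\|_{L_1(P_X)}$. ∎

*Proof of Lemma A.2.* The probability that some cell contains two of $X_0,\dots,X_n$ is at most $\binom{n+1}2\xi\le n^2\xi$. Condition on covariates and actions for which this does not happen. The vectors $\mu^\omega(X_i)$ are then independent. After averaging over $\omega$, the rewards are independent Bernoulli variables with means $\mu_{A_i}(X_i)$, and they are independent of $\mu^\omega(X_0)$. The two conditional laws coincide. ∎

*Proof of Lemma A.3.* The one-observation laws under $P$ and $P'$ differ by at most $2D(P,P')$ in total variation norm. Together with (5) and $|R|\le1$, this proves continuity.

Bernoulli environments correspond to tuples $(P_X,\nu_1,\dots,\nu_M)$ with $P_X$ a probability measure and $0\le\nu_a\le P_X$. These form a closed subset of a Banach space of measures. The closure of $\mathcal E$ is therefore complete. In it, each set

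$$\bigcup_{n\ge N}\{P:\bar R_n(P)>r_n\}$$

is open and, by hypothesis, dense. Baire's theorem shows that their intersection is nonempty. ∎

## C Further Discussion and Conclusions

For standard policy classes with known propensities and $\lambda<1$, a regret rate without outcome assumptions requires both a positive welfare weight and permission to leave the class. When both are available, maximizing average welfare attains the $n^{-1/2}$ rate. It also attains the optimal approximation factor.

Two refinements remain open. Theorem 3.3 identifies the exponent below $\rho$ but not its subpolynomial factor. Theorem 3.5 covers flexible classes but does not classify all classes under the requirement of proper learning.
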